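# Optimal Accelerated Greedy Coordinate Descent by Sampling, Halving and Resetting

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the total cost of minimizing an $\ell_1$-regularized convex function that is smooth in the $\ell_1$-norm, when the work of selecting coordinates is counted. Let $d$ be the dimension and $\kappa=L\|x^*\|_1^2/\epsilon$. The accelerated greedy method of Song, Cui, Xia and Jiang uses $\tilde O(d\sqrt\kappa)$ partial derivatives. We first give a randomized rule, "Sample, HAlve or REset (SHARE)", that performs greedy selection with polylogarithmically many function values per step, amortized over the run. We then accelerate it. The resulting algorithm needs $\tilde O(d+\sqrt{d\kappa})$ function values or directional derivatives in total. Thus for $\kappa\le d$ the whole problem costs about as much as one gradient. A matching lower bound holds for all randomized algorithms when $81\le\kappa\le d^3$. For Lasso and logistic regression with $n$ samples, the running time is $\tilde O(nd+n\sqrt{d\kappa})$. For $n\times d$ matrix games with $n\le d$, it is $\tilde O(nd+n\sqrt d/\epsilon)$.

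## I. INTRODUCTION

In large-scale convex optimization, coordinate methods choose their coordinates either randomly or greedily. Randomized coordinate descent (RCD) has cheap iterations and can be accelerated [2, 3], but on a sparse problem it spends most iterations on irrelevant coordinates. Greedy coordinate descent (GCD) has a rate governed by the $\ell_1$-norm, which suits sparse solutions [4], but each selection requires a full gradient. This raises a basic question: can one method have the rate of greedy selection, the iteration cost of random selection, and acceleration?

To be concrete, consider

$$\min_{x\in\mathbb R^d}\Big\{F(x)\stackrel{\rm def}{=}f(x)+\psi(x)\Big\},\qquad \psi(x)=\sum_{i=1}^d\psi_i(x_i),\tag{1}$$

where $d\ge2$ and $f$ is convex with

$$\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1,\qquad\|\nabla f(0)\|_\infty\le G.\tag{2}$$

Each $\psi_i$ is known, is convex and $G$-Lipschitz on a closed interval containing $0$, and is infinite elsewhere. The main case is $\psi(x)=\lambda\|x\|_1$. We are given $L$, $G$ and a number $R$ such that some minimizer satisfies $\|x^*\|_1\le R$. The goal is $F(x)-F(x^*)\le\epsilon$, and we put $\kappa=LR^2/\epsilon$.

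A *query* returns one number: a value $f(x)$ or a directional derivative $\langle\nabla f(x),q\rangle$. An RCD step uses one query, and a full gradient uses $d$.

Song et al. [1] introduced accelerated stochastic greedy coordinate descent (ASGCD), which needs $\tilde O(\sqrt\kappa)$ full gradients. They identified the cost of selection as the main obstacle to greedy methods. Their stochastic variant reduces the number of samples read per selection, but still examines all $d$ coordinates. The accelerated greedy methods in [5, 6] also use full gradients. Nearest-neighbor search [7, 8] and maintained gradient bounds [9] reduce the cost on favorable data.

In this paper we answer the question affirmatively, with no assumption beyond (2). We keep a weight for each candidate step and draw a step with probability proportional to its weight times the absolute value of its score. A linear sketch makes this draw cheap. If the step is unprofitable, its weight is halved. If it is profitable, it is taken and the weights of its coordinate are reset. Convexity turns this process into a supermartingale, which shows that the steps leading to the minimizer keep enough weight.

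After acceleration, the method solves (1) with
$$\tilde O\big(d+\sqrt{d\kappa}\big)\ \text{ queries}$$
(Theorem 2). For $\kappa\ge d$ this improves on ASGCD by a factor of $\sqrt d$. Together with a lower bound (Theorem 3) and cutting-plane methods, it shows that the query complexity of the $\ell_1$-regularized problem is $\tilde\Theta(\min\{d+\sqrt{d\kappa},\,d^2\})$ for $\kappa\ge81$. For empirical risk minimization (ERM) with $n$ samples, each step takes $\tilde O(n)$ time, as an RCD step does on dense data.

Notations: $[d]=\{1,\dots,d\}$, $e_i$ is the $i$-th unit vector, and $\triangle_d$ is the simplex. The symbol $\tilde O$ hides powers of $\log(n+d+\kappa+G/(LR)+1/\delta)$, where $\delta$ is a failure probability. Time counts operations on real numbers. Evaluating $\exp$, $\ln$ or $\psi_i$, or drawing a random number, is one operation.

## II. THE SHARE ALGORITHM

SHARE halves the optimality gap of a function

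$$\Phi(z)=h(z)+\sum_{i=1}^d\chi_i(z_i),\tag{3}$$

where $h$ is convex and $\Lambda$-smooth in the $\ell_1$-norm, and the $\chi_i$ are known closed convex functions. Let $z^*$ be a minimizer, and write $\operatorname{gap}(z)=\Phi(z)-\Phi(z^*)$ and
$$\beta_i(z)=\nabla_ih(z)(z_i-z_i^*)+\chi_i(z_i)-\chi_i(z_i^*).$$

**Assumption 1.** *We are given $\Delta,r,\Gamma>0$ such that the starting point has gap at most $\Delta$, and every $z$ with $\operatorname{gap}(z)\le\Delta$ satisfies $\|z-z^*\|_1\le r$ and $|\beta_i(z)|\le\Gamma|z_i-z^*_i|$ for all $i$.*

### A. The scores and their properties

Set
$$m=\Big\lceil d+\frac{\Lambda r^2}{\Delta}\Big\rceil,\qquad\gamma=\frac r{8m},\qquad\tau=\frac{\Delta}{80m}.$$
Let $\mathcal S=\{\pm\gamma2^{-j}:0\le j\le j_0\}$, where $j_0$ is the least nonnegative integer with $s_{\min}\stackrel{\rm def}{=}\gamma2^{-j_0}\le\Delta/(16d\Gamma)$.

A *move* is a pair $a=(i,s)\in[d]\times\mathcal S$, and it replaces $z$ by $z+se_i$. By smoothness it decreases $\Phi$ by at least

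$$D_z(i,s)=-s\nabla_ih(z)-\frac\Lambda2s^2+\chi_i(z_i)-\chi_i(z_i+s).\tag{4}$$

The greedy GS-$q$ rule [4] maximizes this quantity. We only look for a move that passes a threshold. The *score* of a feasible move is $v_z(a)=D_z(a)-3\tau/2$. More generally, we allow any fixed function of $(z,a)$ with

$$D_z(a)-2\tau\le v_z(a)\le D_z(a)-\tau.\tag{5}$$

A move that leaves the domain has score $0$.

For the analysis, let $I(z)=\{i:|z_i^*-z_i|\ge s_{\min}\}$. For $i\in I(z)$, let $s_i$ be the longest step in $\mathcal S$ that points toward $z_i^*$ without passing it, and put $c_i=(z_i^*-z_i)/s_i\ge1$. We call $(i,s_i)$ a *reference move*. Note that $s_i$ and $c_i$ change only when $z_i$ changes.

**Lemma 1.** *If $\operatorname{gap}(z)\le\Delta$, then $\sum_{i\in I(z)}c_i\le10m$. If also $\operatorname{gap}(z)>\Delta/2$, then*
$$\sum_{i\in I(z)}c_i\,v_z(i,s_i)\ \ge\ \tau\sum_{i\in I(z)}c_i\ >\ 0.\tag{6}$$

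The usual analysis of GCD takes from (6) only that some move is profitable. We use the whole signed inequality: the positive scores of the reference moves outweigh their negative scores.

### B. The sample, halve or reset algorithm

---

**Algorithm 1** $z=\text{SHARE}(\Phi,z,\Lambda,\Delta,r,\Gamma,\delta)$

1) Set $K=\lceil\log_2(810m^2/\delta)\rceil$ and $U=80m+K|\mathcal S|(d+80m)$. Give every move $a$ a counter $k_a=0$.

2) Repeat for $8U$ rounds:

   a) Let $u_a=2^{-k_a}v_z(a)$ if $k_a<K$, and $u_a=0$ otherwise. Add an idle index $0$ with $u_0=2^{-K}\tau$. Draw an index $a$ with probability $|u_a|/\|u\|_1$.

   b) If $a$ is a move with negative score, increase $k_a$ by one.

   c) If $a=(i,s)$ has positive score, set $z\leftarrow z+se_i$ and set $k_{(i,s')}\leftarrow0$ for all $s'\in\mathcal S$.

3) **Output:** $z$.

---

**Theorem 1.** *Under Assumption 1, the output of Alg. 1 has gap at most $\Delta/2$ with probability at least $1-2\delta$.*

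A move is switched off after $K$ failures, so few rounds are wasted. The danger is that a needed move is switched off. To exclude this we track $\sum_ic_i2^{k_{(i,s_i)}}$. A reference move is drawn with probability proportional to $2^{-k}|v|$, and its term $c2^k$ is then doubled or removed. The powers of two cancel in the expected change, and (6) makes what remains negative.

### C. Sampling without the gradient

The vector $u$ in Alg. 1 never has to be formed. In the next lemma, $\tilde O$ hides powers of $|\mathcal S|$ and $\log(m/\delta)$.

**Lemma 2.** *Except on an event of probability $3\delta$, Alg. 1 can be simulated exactly, for scores satisfying (5), in each of the following ways.*

*(a) With $\tilde O(1)$ directional derivatives of $h$ per round.*

*(b) With $\tilde O(1)$ values of $h$ per round.*

*(c) In $\tilde O(n)$ time per round after $\tilde O(nd)$ preprocessing, if $\nabla h(z)=A^T\varrho(Az)$ for a given $A\in\mathbb R^{n\times d}$ and a map $\varrho$ computable in $O(n)$ time.*

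Hence halving the gap costs $\tilde O(d+\Lambda r^2/\Delta)$ queries. The second term is the number of iterations that exact greedy selection needs in its standard analysis.

**Remark 1.** *Lemma 2 uses known tools: Indyk's norm estimator [10], $\ell_1$-sampling from linear sketches [11], and rejection sampling to make the output independent of the sketch. Sketches of a reweighted data matrix are also used in interior point methods [12]. Adaptive coordinate frequencies appear in [13, 14], and the halving step is reminiscent of Chubanov's rescaling [15]. The new element is the rule in Alg. 1 together with its amortized guarantee.*

## III. THE ASHARE ALGORITHM

We accelerate SHARE by the contracting proximal method of Doikov and Nesterov [16]. A call to SHARE costs $\tilde O(d)$ queries in any case, so we can afford subproblems with smoothness $\Lambda=d$ instead of $\Lambda=1$. This shortens the outer loop by a factor of $\sqrt d$.

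Rescale $x$ so that $R=1$. The subproblems must have the form (3), so we use a separable entropy-like function, as in [17]:
$$\omega(z)=\sum_{i=1}^d\Big[\big(|z_i|+\tfrac1d\big)\ln(1+d|z_i|)-|z_i|\Big].$$
Let $B(w,z)=\omega(w)-\omega(z)-\langle\nabla\omega(z),w-z\rangle$ and $b=1+2\ln(1+d)$.

**Lemma 3.** *If $\|w\|_1\le1$, then $B(w,0)\le b-1$ and $B(w,\cdot)$ is $(d+1)$-Lipschitz in the $\ell_1$-norm. For all $w,z$ and $\rho\ge1+\min\{\|w\|_1,\|z\|_1\}$,*
$$\|w-z\|_1\le2B(w,z)+\sqrt{2\rho B(w,z)}.\tag{7}$$

The function $\omega$ is strongly convex only on bounded sets. Alg. 2 therefore introduces each subproblem gradually through a parameter $\theta$, which keeps all gaps below $4b$.

---

**Algorithm 2** ASHARE

$N=\lceil2\sqrt{Lb/(d\epsilon)}\rceil$, $\ \alpha_k=\frac{dk}{2L}$, $\ \bar\alpha_k=\frac{dk(k+1)}{4L}$, $\ \eta=\frac1{400bd^2N^2}$;

$\Gamma=\alpha_N(2G+28Lb)+2\ln(1+28bd)$;

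$\theta_0$ is the largest power of two not exceeding $1/(5\Gamma)$; $\ x_0=z_0=0$.

**for** $k=1,\dots,N$, do

1) Define $y_k(z)=(\bar\alpha_{k-1}x_{k-1}+\alpha_kz)/\bar\alpha_k$ and
$$\Phi_{k,\theta}(z)=\theta\big[\bar\alpha_kf(y_k(z))+\alpha_k\psi(z)\big]+B(z,z_{k-1}).$$
Set $z=z_{k-1}$. Every call below updates $z$ and uses $\Lambda=d$ and $r=9\sqrt{b\Delta}$.

2) For $\theta=2\theta_0,4\theta_0,\dots,1$, call SHARE on $\Phi_{k,\theta}$ with $\Delta=4b$ and then with $\Delta=2b$.

3) Call SHARE on $\Phi_{k,1}$ with $\Delta=b,b/2,b/4,\dots$ as long as $\Delta>\eta$.

4) Set $z_k=z$ and $x_k=y_k(z_k)$.

**end for**

**Output:** $x_N$.

---

The failure parameter of each call is $\delta$ divided by five times the total number of calls.

**Theorem 2.** *With probability at least $1-\delta$, ASHARE returns a point with $F(x_N)-F(x^*)\le\epsilon$. It uses*
$$\tilde O\Big(d+\sqrt{dLR^2/\epsilon}\Big)$$
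*queries, which may be all function values or all directional derivatives. If $f(x)=\varphi(Ax)$ with $A\in\mathbb R^{n\times d}$ and $\nabla\varphi$ computable in $O(n)$ time, then it runs in time $\tilde O(nd+n\sqrt{d\kappa})$.*

For Lasso and $\ell_1$-regularized logistic regression, (2) holds with $L=\max_i\|Ae_i\|_2^2/n$, the constant called $T_1$ in [1]. Table I compares the bounds with $R=\|x^*\|_1$. There $\kappa'\ge\kappa$ is defined with $\max_{j,i}A_{ji}^2$ in place of $L$.

TABLE I. COMPLEXITY UP TO LOGARITHMIC FACTORS

| Method | Queries | Time for dense $\ell_1$-ERM |
|---|---|---|
| ASGCD, full batch [1] | $d\sqrt\kappa$ | $nd\sqrt\kappa$ |
| Accelerated variance reduction [18] | – | $nd+d\sqrt{n\kappa'}$ |
| Accelerated RCD [2, 3] | $d+d\sqrt\kappa\,\lVert x^*\rVert_2/R$ | $nd+nd\sqrt\kappa\,\lVert x^*\rVert_2/R$ |
| **ASHARE** | $d+\sqrt{d\kappa}$ | $nd+n\sqrt{d\kappa}$ |

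Since $\|x^*\|_1\le\sqrt d\|x^*\|_2$, the new bound is never worse than that of accelerated RCD. If $x^*$ has $s$ nonzero entries, its second term is smaller by a factor of at least $\sqrt{d/s}$. Against variance reduction, the corresponding gain is at least $\sqrt{d/n}$ when $d\ge n$. The hidden logarithmic factors are substantial, and we make no claim about practical speed.

**Remark 2.** *The closest query bound we know is $\tilde O(\sqrt{dL_2R^2/\epsilon})$, for $\psi=0$ [19]. It uses the Euclidean smoothness constant $L_2$, which can be as large as $dL$. Recent methods need only about $\epsilon^{-1/3}$ full gradients over the $\ell_1$-ball for quadratic or Euclidean-smooth objectives [20, 21, 22]. Even with the constant $L$, this would mean $d\kappa^{1/3}$ queries. That exceeds our bound polynomially when $\kappa=d^t$ with $0<t<3$.*

**Remark 3.** *If $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|_1^2$, then a run with $\epsilon=\mu R^2/8$ halves the radius. Restarting gives linear convergence with $\tilde O(d+\sqrt{dL/\mu})$ queries per halving. The Gauss-Southwell analysis for $\ell_1$-strongly convex functions [4] gives $O(L/\mu)$ full gradients per halving.*

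Theorem 2 also applies to matrix games.

**Corollary 1.** *Let $A\in[-1,1]^{n\times d}$ and $0<\epsilon\le1$. In time $\tilde O(nd+n\sqrt d/\epsilon)$ one can find, with probability at least $1-\delta$, strategies $x\in\triangle_d$ and $p\in\triangle_n$ with*
$$\max_j(Ax)_j-\min_i(A^Tp)_i\le\epsilon.$$

**Remark 4.** *By exchanging the players we may take $n\le d$. Up to logarithms, earlier running times are $d/\epsilon^2$ [23], $nd+d\sqrt n/\epsilon$ [24], $nd+d(n/\epsilon)^{2/3}+n/\epsilon^2$ [25], and $nd+n^{5/2}$ [26]. Corollary 1 is never worse than the second or third, and it is nearly linear whenever $\epsilon\ge d^{-1/2}$. For $d=n^{5/4}$ and $\epsilon=d^{-1/2}$, it gives the input size $n^{9/4}$, while the best of these four bounds is $n^{7/3}$.*

## IV. THE LOWER BOUND

The query bound is optimal already for Lasso objectives, even if queries at arbitrary points and unlimited computation are allowed.

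**Theorem 3.** *Let $\kappa\ge81$ and $G=LR$. Suppose a randomized algorithm makes at most $q$ queries and, with probability at least $2/3$, finds an $\epsilon$-solution of every problem (1) with $f$ quadratic and $\psi=\lambda\|\cdot\|_1$, $\lambda\ge0$. Then, for an absolute constant $c>0$,*
$$q+1\ \ge\ c\,\frac{\min\{d+\sqrt{d\kappa},\,d^2\}}{\log^3(2d)}.$$

The term $d^2$ is attained up to logarithms by cutting-plane methods, even from function values [27]. The proof borrows from Braverman et al. [28] the reduction from estimating a least eigenvalue to minimizing a quadratic. They count matrix-vector products. We count scalar queries, using a volume argument.

## APPENDIX

### A. Proofs for Section II

*Proof of Lemma 1.* Either $|s_i|=\gamma$ or $c_i<2$. Hence $\sum_ic_i\le2d+r/\gamma\le10m$.

The point $z_i+s_i$ lies between $z_i$ and $z_i^*$, so reference moves are feasible. Convexity gives
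$$c_i\big(\chi_i(z_i)-\chi_i(z_i+s_i)\big)\ge\chi_i(z_i)-\chi_i(z_i^*).$$
Therefore $c_iD_z(i,s_i)\ge\beta_i(z)-\frac{\Lambda\gamma}2|z_i-z_i^*|$.

By convexity of $h$, $\sum_{i\in[d]}\beta_i(z)\ge\operatorname{gap}(z)$. The coordinates outside $I(z)$ contribute at most $d\Gamma s_{\min}\le\Delta/16$ to this sum. Also $\Lambda\gamma r/2=\Lambda r^2/(16m)\le\Delta/16$. Thus, if $\operatorname{gap}(z)>\Delta/2$,
$$\sum_{i\in I(z)}c_iD_z(i,s_i)\ge\frac{3\Delta}8=30m\tau\ge3\tau\sum_{i\in I(z)}c_i.$$
In particular $I(z)$ is nonempty, and (5) gives (6). □

*Proof of Theorem 1.* By (5), every executed move decreases $\Phi$ by more than $\tau$. So the gap never increases, and at most $80m$ moves are executed. A counter increases at most $K$ times between resets, and each executed move resets $|\mathcal S|$ counters. Hence at most $U$ rounds are not idle.

Stop the analysis as soon as the gap is at most $\Delta/2$ or some reference move has counter $K$. Let $M$ be the number of moves executed so far, and define
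$$X=\sum_{i\in I(z)}c_i2^{k_{(i,s_i)}}+10m(80m-M)\ \ge\ 0.$$
Initially $X\le810m^2$.

Consider a round before stopping. If a move in coordinate $i$ is executed, the old term of coordinate $i$, if any, disappears. Its new term is at most $10m$, because its counters are reset, and the increase in $M$ pays for this term. The terms of other coordinates do not change. So there are three cases:

- A reference move with positive score is drawn. Then $X$ decreases by at least $c_i2^{k_{(i,s_i)}}$.
- A reference move with negative score is drawn. Then $X$ increases by exactly $c_i2^{k_{(i,s_i)}}$.
- Any other index is drawn. Then $X$ does not increase.

Before stopping, a reference move is drawn with probability $2^{-k_{(i,s_i)}}|v_z(i,s_i)|/\|u\|_1$. By (6), the expected change in $X$ is at most
$$-\frac1{\|u\|_1}\sum_{i\in I(z)}c_iv_z(i,s_i)\le0.$$
The stopped process is therefore a nonnegative supermartingale. If a reference move reaches counter $K$, then $X\ge2^K\ge810m^2/\delta$. By the maximal inequality, this has probability at most $\delta$.

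Before stopping, (6) also provides a reference move with score at least $\tau$. Its entry in $u$ is at least $u_0$, so each round is idle with conditional probability at most $1/2$. The probability of not stopping within $8U$ rounds is thus at most
$$\Pr\big(\operatorname{Bin}(8U,\tfrac12)\le U\big)\le e^{-2U}\le\delta.$$
Outside these two events, the gap reaches $\Delta/2$ and never rises again. □

*Proof of Lemma 2.* Pad $u$ with zeros to the next power of two, $P=2^H$, and place its entries at the leaves of a complete binary tree. Identify a node with its set $V$ of leaves. Put
$$\nu=u_0/P,\qquad\xi=\frac1{8H},\qquad W(V)=\|u_V\|_1+\nu|V|.$$
Then $W(\text{root})\le2\|u\|_1$.

*Estimates.* Draw once an $l\times P$ matrix $C$ of independent standard Cauchy variables, and let $C_V$ consist of the columns in $V$. For fixed $u$, the entries of $C_Vu_V$ are independent copies of $\|u_V\|_1$ times a Cauchy variable. The absolute value of a Cauchy variable has median $1$ and density bounded below near $1$. By Hoeffding's inequality,
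$$\operatorname{median}_j|(C_Vu_V)_j|\in(1\pm\xi)\|u_V\|_1\tag{8}$$
except with probability $2e^{-\Omega(\xi^2l)}$.

Call a state of Alg. 1 *good* for $C$ if (8) holds at every node. Let $\hat W(V)$ be the computed median plus $\nu|V|$. In a good state $\hat W(V)\in(1\pm\xi)W(V)$, even if each entry of $C_Vu_V$ is computed with an error up to $\xi\nu$.

*One draw.* Walk down from the root, choosing each child with probability proportional to $\hat W$. The probability $\pi_a$ of the resulting path to leaf $a$ is known. In a good state,
$$\pi_a\ge\Big(\frac{1-\xi}{1+\xi}\Big)^H\frac{W(\{a\})}{W(\text{root})}\ge\frac34\cdot\frac{|u_a|}{W(\text{root})}.$$
Accept $a$ with probability $|u_a|/(2\pi_a\hat W(\text{root}))$, which is then at most one. A trial outputs $a$ with probability $|u_a|/(2\hat W(\text{root}))$. So it accepts with probability at least $1/5$, and repeating until acceptance gives exactly the required distribution.

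*Reuse of $C$.* Fix $C$. The simulated and ideal runs have the same transition probabilities from good states, so they have the same probability of ever meeting a bad state. The law of the ideal run does not depend on $C$. Averaging over $C$, this probability is at most $8U\cdot2P\cdot2e^{-\Omega(\xi^2l)}$. It is below $\delta$ for some $l=O(H^2\log(UP/\delta))$.

We abort if an acceptance probability exceeds one, which cannot happen in a good state. We also abort if a round needs more than $O(\log(U/\delta))$ trials, which adds at most $\delta$ to the failure probability.

*(a)* By (4), every linear combination of entries of $u$ is a known number plus one directional derivative of $h$. A trial needs $O(lH)$ such combinations.

*(b)* Smoothness gives
$$\Big|\frac{h(z+tq)-h(z)}t-\langle\nabla h(z),q\rangle\Big|\le\frac{\Lambda t}2\|q\|_1^2.$$
Define the scores using these difference quotients with $q=e_i$ and a fixed $t\le\tau/(\Lambda\gamma)$. Then (5) holds, and each $u_a$ is computed exactly from two values.

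An entry of $C_Vu_V$ is computed from one difference quotient with error at most $\Lambda t(\|q\|_1^2+\|q\|_1)/2$, where $\|q\|_1\le\gamma P\max_{j,a}|C_{ja}|$. With probability at least $1-\delta$, $\max_{j,a}|C_{ja}|\le lP/\delta$. We can therefore fix $t$, independently of $C$, so that on this event every error is at most $\xi\nu$.

*(c)* Here $u=Y\binom{\varrho(Az)}1$ for a $P\times(n+1)$ matrix $Y$. The row of $Y$ for a move $(i,s)$ is determined by $s$, column $i$ of $A$, $z_i$ and $k_{(i,s)}$. Store $C_VY_V$ at each node, where $Y_V$ consists of the rows in $V$. A parent stores the sum of its children, so construction takes $O(Pln)$ time.

A round changes at most $|\mathcal S|$ rows of $Y$, each at a cost of $O(Hln)$. Updating $Az$ and $\varrho(Az)$ takes $O(n)$ time, and each estimate takes $O(ln)$. □

### B. Proof of Theorem 2

*Proof of Lemma 3.* We have $\nabla_i\omega(z)=\operatorname{sign}(z_i)\ln(1+d|z_i|)$, and the Hessian is diagonal with entries $1/(|z_i|+1/d)$. If $\|w\|_1\le1$, then $B(w,0)=\omega(w)\le2\ln(1+d)$ and
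$$\Big|\frac{\partial B(w,z)}{\partial z_i}\Big|=\frac{|z_i-w_i|}{|z_i|+1/d}\le1+d.$$
By Cauchy–Schwarz, $\|g\|_1^2\le(1+\|y\|_1)\,g^T\nabla^2\omega(y)g$ for all $g,y$. This is an instance of the variational formula for $\|g\|_1^2$ used in [1]. Put $t=\|w-z\|_1$. On the segment from $z$ to $w$ we have $1+\|y\|_1\le\rho+t$. Taylor's formula gives $t^2\le2(\rho+t)B(w,z)$, which implies (7). □

*1) One outer iteration.* Let
$$E_k=\bar\alpha_k\big(F(x_k)-F(x^*)\big)+B(x^*,z_k).$$
We show by induction that, as long as every call halves its gap bound, the next call satisfies Assumption 1 and $E_k\le b-1+k/N$. Lemma 3 gives the bound on $E_0$.

Fix $k\ge1$. The function $\Phi_{k,\theta}$ is closed, strictly convex and coercive. Let $z^\theta$ be its minimizer, and let $\ell_k\le f$ be the tangent affine function of $f$ at $y_k(z^1)$. The optimality condition for $z^1$ and the three-point identity give, for $w\in\operatorname{dom}\psi$,
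$$\begin{aligned}\Phi_{k,1}(z^1)+B(w,z^1)&\le\bar\alpha_k\ell_k(y_k(w))+\alpha_k\psi(w)+B(w,z_{k-1})\\&\le\bar\alpha_{k-1}f(x_{k-1})+\alpha_k(\ell_k+\psi)(w)+B(w,z_{k-1}).\end{aligned}\tag{9}$$
Convexity of $\psi$ gives, for every $z$,
$$\Phi_{k,1}(z)\ge\bar\alpha_kF(y_k(z))-\bar\alpha_{k-1}\psi(x_{k-1})+B(z,z_{k-1}).\tag{10}$$
Taking $w=x^*$ and $z=z^1$ yields $B(z^1,z_{k-1})\le E_{k-1}\le b$.

For $\theta<1$, add the inequalities $\Phi_{k,\theta}(z^\theta)/\theta\le\Phi_{k,\theta}(z^1)/\theta$ and $\Phi_{k,1}(z^1)\le\Phi_{k,1}(z^\theta)$. This shows that
$$B(z^\theta,z_{k-1})\le B(z^1,z_{k-1})\le b\qquad(0<\theta\le1).\tag{11}$$

*2) The parameters of the calls.* Since $B(x^*,z_{k-1})\le b$ and $b\ge3$, (7) gives
$$1+\|z_{k-1}\|_1\le2+2b+2\sqrt b\le\tfrac92b.$$
By (7) and (11), $\|z^\theta-z_{k-1}\|_1\le5b$, so $1+\|z^\theta\|_1\le10b$.

Suppose $z$ has gap at most $\Delta\le4b$ for $\Phi_{k,\theta}$. The function $\Phi_{k,\theta}-\omega$ is convex, so $B(z,z^\theta)\le\Delta$. Hence
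$$\|z-z^\theta\|_1\le2\Delta+\sqrt{20b\Delta}\le9\sqrt{b\Delta}=r.\tag{12}$$

All these points have norm at most $28b$. So does $x_{k-1}$, which is a convex combination of $z_0,\dots,z_{k-1}$. On this ball, the coordinate slopes of the three terms of $\Phi_{k,\theta}$ are at most
$$\theta\alpha_k(G+28Lb),\qquad\theta\alpha_kG,\qquad2\ln(1+28bd).$$
Their sum is at most $\Gamma$. The smooth part $h(z)=\theta\bar\alpha_kf(y_k(z))$ has smoothness constant $\theta L\alpha_k^2/\bar\alpha_k\le d$.

It remains to check the starting gaps. The gap of $z_{k-1}$ for $\Phi_{k,\theta_0}$ is at most $\theta_0\Gamma\cdot5b\le b$. Since $\Phi_{k,2\theta}=2\Phi_{k,\theta}-B(\cdot,z_{k-1})$, (11) shows that a point with gap at most $b$ for $\theta$ has gap at most $3b$ for $2\theta\le1$. The two calls in step 2 therefore restore the bound $b$. Step 3 then gives
$$\Phi_{k,1}(z_k)\le\Phi_{k,1}(z^1)+\eta,\qquad\|z_k-z^1\|_1\le9\sqrt{b\eta}.\tag{13}$$

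*3) Summation.* We have $\eta+9(d+1)\sqrt{b\eta}\le1/N$. Combining (9), (10), (13) and Lemma 3, we obtain for every $w\in\operatorname{dom}\psi$ with $\|w\|_1\le1$
$$\bar\alpha_kF(x_k)+B(w,z_k)\le\bar\alpha_{k-1}F(x_{k-1})+\alpha_k(\ell_k+\psi)(w)+B(w,z_{k-1})+\frac1N.$$
With $w=x^*$ this gives $E_k\le E_{k-1}+1/N$ and completes the induction. Summing over $k$ and using $b/\bar\alpha_N\le4Lb/(dN^2)\le\epsilon$ gives
$$F(x_N)\le\sum_{k=1}^N\frac{\alpha_k}{\bar\alpha_N}\ell_k(w)+\psi(w)+\epsilon.\tag{14}$$
Taking $w=x^*$ proves the accuracy claim.

There are $\tilde O(N)$ calls. In each call $m=O(db)$ and $|\mathcal S|=\tilde O(1)$, so it has $\tilde O(d)$ rounds. A query to $h$ is one query to $f$. Since $Nd=\tilde O(d+\sqrt{d\kappa})$, Theorem 1, Lemma 2 and a union bound give the stated probability, query bound and running time. □

*Proof of Corollary 1.* Put $\sigma=\epsilon/(8\ln(3n))$. Let $\psi$ be the indicator of the nonnegative orthant, and let
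$$f(x)=\sigma\ln\sum_{j=1}^ne^{(Ax)_j/\sigma}+\frac{(\mathbf 1^Tx-1)^2}{2\sigma}.$$
After appending a row of ones to $A$, this has the form required in Theorem 2, with $L=2/\sigma$ and $G=1+1/\sigma$.

For $x\ge0$ and $t=\mathbf 1^Tx$, we have $f(x)\ge-t+4(t-1)^2$, while $f(e_1)\le2$. So we can take $R=2$. Run ASHARE to accuracy $\epsilon/2$, for which $\kappa=\tilde O(\epsilon^{-2})$. Since $f(0)\ge4$, the output has $t=\mathbf 1^Tx_N>0$. Set $x=x_N/t$. Then
$$f(x_N)\ge\max_j(Ax)_j-|t-1|+\frac{(t-1)^2}{2\sigma}\ge\max_j(Ax)_j-\frac\sigma2.$$

Let $\hat p_k\in\triangle_n$ be the softmax vector at the point of tangency of $\ell_k$. For $w\in\triangle_d$ the penalty vanishes, so $\ell_k(w)\le\hat p_k^TAw+\sigma\ln n$. By (14), the strategies $x$ and $\sum_k\alpha_k\hat p_k/\bar\alpha_N$ have duality gap at most $\sigma/2+\sigma\ln n+\epsilon/2\le3\epsilon/4$.

We output the same average of the softmax vectors at the known points $x_k$. By (13), after undoing the rescaling, this changes the average by at most $18\sqrt{b\eta}/\sigma$ in the $\ell_1$-norm. Decreasing $\eta$ until this is at most $\epsilon/4$ affects only logarithmic factors. □

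### C. Proof of Theorem 3

By scaling, the assumed algorithm works for any $L,R,\epsilon$ with $LR^2/\epsilon=\kappa$. Repeating it and keeping the point with the least value reduces its failure probability to $\delta$, with $O((q+1)\log(1/\delta))$ queries. In both constructions below, a query is an affine function of the unknown parameters.

*1) The term $d$.* Let
$$F_g(x)=\tfrac12\|x\|_2^2-\langle g,x\rangle+\|x\|_1,$$
with $L=1$, $R=9$ and $\epsilon=81/\kappa\le1$. Amplify the algorithm to $\delta=(4d)^{-145}$, including a query for the value at its output. Suppose this takes at most $d/2$ queries.

Draw $g\sim\mathcal N(0,\sigma^2I)$ with $\sigma^{-2}=8\ln(4d)$. With probability at least $1/2$, $\|g\|_\infty\le1/2$. In that case $F_g\ge0$ everywhere.

Given the algorithm's coins and the answers, $g$ is Gaussian with covariance $\sigma^2\Pi$, where $\Pi$ is an orthogonal projection of rank at least $d/2$. Choose $j$ with $\Pi_{jj}\ge1/2$ and set $\zeta=3\Pi e_j/\Pi_{jj}$. Then $\zeta_j=3$, $\|\zeta\|_2^2\le18$, and $g+\zeta$ produces the same answers as $g$.

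If $\|g\|_\infty\le1/2$, then $F_{g+\zeta}$ is admissible. Indeed $\|g+\zeta\|_\infty\le9$, and its minimizer has norm at most
$$\sum_i\big(|\zeta_i|-\tfrac12\big)_+\le\tfrac12\|\zeta\|_2^2\le9.$$
Its minimum is at most $-9/8$, but the observed output value is nonnegative. So with probability at least $1/2$, the input $g+\zeta$ is admissible and the algorithm fails on it.

The same event for the input $g$ has probability at most $\delta$. Conditionally on the coins and answers, the likelihood ratio between the laws of $g+\zeta$ and $g$ has second moment $e^{\|\zeta\|_2^2/\sigma^2}\le(4d)^{144}$. Cauchy–Schwarz gives $1/4\le(4d)^{144}\delta$, a contradiction. Hence $q+1=\Omega(d/\log(2d))$. This proves the theorem for $\kappa<1792d$.

*2) Reduction to a spectral test.* Now let $\kappa\ge1792d$ and put
$$m=\min\Big\{d,\Big\lfloor\sqrt{\kappa/(1792d)}\Big\rfloor\Big\},\quad k=\lfloor d/m\rfloor,\quad p=\frac{m(m+1)}2,\quad\mu=\frac1{112p}.$$
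Let $\mathcal K$ be the $p$-dimensional convex body of symmetric $m\times m$ matrices with $0\preceq Q\preceq I$. The unknowns are $Q_1,\dots,Q_k\in\mathcal K$. Let $\lambda_j$ be the distance from the spectrum of $Q_j$ to $\{0,1\}$.

We construct a test that makes $t=O((q+1)\log^3(2d))$ affine measurements of the $Q_j$. On every input, with probability at least $19/20$, it returns a set $J$ with
$$\{j:\lambda_j\ge7\mu\}\subseteq J\subseteq\{j:\lambda_j>\mu\}.\tag{15}$$

Let $M=\operatorname{diag}(Q_1,\dots,Q_k,I)+\mu I\in\mathbb R^{d\times d}$, so that $\mu I\preceq M\preceq2I$. For a known $y$, the function $f(x)=\frac12x^TMx-\mu y^Tx$ has minimizer $\mu M^{-1}y$, whose Euclidean norm is at most $\|y\|_2$.

Given a point within Euclidean distance $\rho$ of this minimizer, run the algorithm centered there with $\psi=0$, $L=2$ and $R=\sqrt d\rho$. By strong convexity, the squared distance of a successful output is at most $4d\rho^2/(\kappa\mu)\le\rho^2/4$. Thus each run halves the distance.

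Draw a standard Gaussian vector $y_0$, and let $l$ be an integer equal to a sufficiently large constant times $\log(2d)$. Since $\|\mu M^{-1}\|_2\le1$, errors are not amplified by repeated application of this matrix. With $O(l^2)$ runs, each repeated $O(l)$ times, we compute $(\mu M^{-1})^ly_0$ to error $8^{-l}$. Its $j$-th block then has

- norm at most $8^{-l}(\|y_0\|_2+1)$, if $\lambda_{\min}(Q_j)\ge7\mu$;
- norm at least $2^{-l}|Z_j|-8^{-l}$ for a standard normal $Z_j$, if $\lambda_{\min}(Q_j)\le\mu$.

With probability at least $39/40$, all runs succeed and the threshold $4^{-l}$ separates these cases for all $j$. Keep the blocks below the threshold. Repeat the procedure for the matrices $I-Q_j$, and let $J$ be the intersection of the two sets. This gives (15).

*3) The cost of the test.* Suppose $t\le kp/4$, and draw the $Q_j$ independently and uniformly from $\mathcal K$. For $s<1/2$, the set $\{sI\preceq Q\preceq(1-s)I\}$ is a copy of $\mathcal K$ scaled by $1-2s$. Hence
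$$\Pr(\lambda_j\le s)=1-(1-2s)^p\le2ps.\tag{16}$$
In particular $\Pr(\lambda_j<7\mu)\le1/8$. Markov's inequality and (15) give $\Pr(|J|\ge k/2)\ge1/2$.

Condition on the coins and the answers, which determine $J$, and suppose $|J|\ge k/2$. Condition also on the blocks outside $J$. By Fubini's theorem, applied to one measurement at a time, the remaining blocks are uniformly distributed on an affine section of $\mathcal K^J$. Almost surely this section has dimension at least $|J|p-t\ge kp/4$.

Fix $0<s\le\mu$ and shrink the section by the factor $1-s$ about a relative interior point $Q^\circ$. A point of the section outside the shrunken copy equals $(1-s')Q^\partial+s'Q^\circ$, where $0\le s'<s$ and $Q^\partial$ lies on the boundary of $\mathcal K^J$. Some block of $Q^\partial$ has eigenvalue $0$ or $1$. Testing against the corresponding eigenvector shows that the point has $\lambda_j\le s$ for some $j\in J$. Therefore
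$$\Pr(\exists j\in J:\lambda_j\le s)\ge\tfrac12\big(1-(1-s)^{kp/4}\big).$$

On the other hand, this event requires an input with $\min_j\lambda_j\le s$, and it requires the test to violate (15) on that input. By (16), its probability is at most $2kps/20$. Dividing both bounds by $kps$ and letting $s\to0$ gives $1/8\le1/10$, a contradiction.

Hence $t>kp/4\ge dm/16=\Omega(\min\{\sqrt{d\kappa},d^2\})$, which proves the theorem. □
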